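# No norm beats the Euclidean one: the optimal distortion of point clouds and persistence diagrams for $p>2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning methods access point clouds and persistence diagrams through feature maps with values in a normed space. For the 1-Wasserstein distance the choice of norm is decisive: on a grid of polynomial size, $\ell_1$ achieves logarithmic distortion where a Hilbert space needs $\sqrt n$. For $p>2$, and in particular for the bottleneck distance, Hilbert-valued features are also known to be lossy. The usual argument, however, says nothing about $L^p$, the supremum norm or a learned norm.

We show that for $2<p\le\infty$, changing the norm does not help. On $n$-point clouds in the plane, every feature map into a normed space of dimension $k$ has distortion at least $n^{1/2-1/p}/\sqrt{\log k}$, up to a power of $\log n$. The same exponent holds for every $L^q$ with $q<\infty$, and for persistence diagrams. We also prove that a Hilbert-valued map attains this exponent, which is therefore optimal.

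## 1 Introduction

Point clouds and persistence diagrams are unordered sets, naturally compared by the matching distances $W_p$. Since most learning methods expect vectors, such data are first sent to a normed space by a permutation-invariant feature map. The distortion of this map governs what is lost when nearest-neighbor search or clustering is run on the features (Cahill et al., 2024). Finding maps with small distortion and few features is a central goal of invariant learning (Blum-Smith et al., 2025; Dym et al., 2025).

There are good reasons to adapt the norm to the exponent $p$. Planar clouds on a grid of polynomial size embed from $W_1$ into $\ell_1$ with distortion $O(\log n)$ (Charikar, 2002; Indyk and Thaper, 2003). On the line, sorting embeds $W_p$ isometrically into $\ell_p^n$. Persistence landscapes are 1-Lipschitz from a $p$-Wasserstein distance into $L^p$ (Bubenik, 2026). This leads to the following question.

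> For $p>2$, does $W_p$ on $n$-point clouds embed with polylogarithmic distortion into $L^p$, or into some normed space of polynomial dimension? If not, what is the best distortion?

This is a quantitative form of a question of Andoni et al. (2018, Remark 11), who ask how far Wasserstein spaces resemble $L^p$ spaces. To our knowledge it was open for every $p>2$.

**Contributions.** The answer is negative, and the optimal distortion is $n^{1/2-1/p+o(1)}$. Our main result, Theorem 1, is the lower bound. It holds already in the plane and makes no assumption on the form of the feature map or of the finite-dimensional norm. For the bottleneck distance, it shows that polylogarithmic distortion requires $\exp(n/\mathrm{polylog}\,n)$ features. Up to logarithms in the exponent, this is the cost of listing the distances to all clouds on the grid. Theorem 2 gives a matching Hilbert-valued map. It is an existence result, and we do not claim that the map is efficiently computable.

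**Outline.** Section 2 fixes notation and reviews related work. Section 3 proves the lower bound and Section 4 its optimality. Two reductions are deferred to the appendices.

## 2 Background

### 2.1 Clouds, diagrams and distortion

An *$n$-cloud* in a metric space $(U,\rho)$ is a multiset of $n$ points, identified with its counting measure. For $1\le p\le\infty$, set
$$W_p(X,Y)=\min_{\pi\in S_n}\big\|(\rho(x_i,y_{\pi(i)}))_{i\le n}\big\|_p .$$
For $p\ge2$ one has
$$W_\infty\le W_p\le n^{1/p}W_\infty,\qquad W_p\le W_2\le n^{1/2-1/p}W_p.\tag{1}$$

A *persistence diagram* is a finite multiset in $\{(b,d):b<d\}$. Its distance $W_p$ is defined in the same way, except that points may also be matched to the diagonal. A bounded family of planar $n$-clouds, translated far from the diagonal, is isometric to a family of diagrams.

A map $F$ has *distortion* at most $\mathsf D$ if, after rescaling, $W_p(X,Y)/\mathsf D\le\|F(X)-F(Y)\|\le W_p(X,Y)$ for all $X,Y$. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

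### 2.2 Negative definite kernels

A Hermitian kernel $K$ that vanishes on the diagonal is *conditionally negative definite* (CND) if $\sum a_i\bar a_jK(X_i,X_j)\le0$ whenever $\sum a_i=0$. In that case $\operatorname{Re}K\ge0$, and both $\bar K$ and $\operatorname{Re}K$ are CND. We use two theorems of Schoenberg (Berg et al., 1984, Chapter 3): if $K$ is CND then $e^{-sK}$ is positive semi-definite for all $s>0$, and real CND kernels are exactly the squared distances of Hilbert-valued maps.

### 2.3 Related works

**Upper bounds.** Sorted projections give distortion $O(n^2)$, in the plane (Carrière et al., 2017) and, for $W_2$, in every dimension (Dym et al., 2025). This remains the general bound quoted by Anderson (2026). Bate and Garcia Pulido (2024) embed diagrams with at most $n$ points bi-Lipschitzly into a Hilbert space.

**Lower bounds.** Clouds contain a cube of $\ell_p^n$, which Wagner (2021) uses to rule out coarse Hilbert embeddings for $p>2$. By differentiation and cotype, this cube forces distortion of order $n^{1/2-1/p}$ in $L^q$ for $q\le2$. It gives nothing for $q\ge p$ or for a general norm. The snowflake universality theorem of Andoni et al. (2018) applies to all $L^q$, for clouds in $\mathbb R^3$, but yields only a power of $\log n$. Carrière and Bauer (2019) exclude finite-dimensional bi-Lipschitz embeddings of diagrams by using points close to the diagonal. Our examples lie on a finite grid, where such embeddings exist.

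**Techniques.** The lower bound builds on the Fourier analysis of flat tori by Khot and Naor (2006), and on the transfer of spectral gaps to other norms (Matoušek, 1997; Naor, 2017). Chains of nearby points serve as wires in Andoni et al. (2018), and our layout is a variant of the H-tree of circuit design.

The upper bound uses the logarithmic potential of length-constrained expander decompositions (Haeupler et al., 2022) and multiscale oblivious routing (Rozhoň et al., 2022). Complex CND kernels appear for the Heisenberg group in Lee and Naor (2006). The recursion is balanced as in Ostrovsky and Rabani (2007), and scales are glued by a variant of measured descent (Krauthgamer et al., 2005).

## 3 A lower bound for every norm

In this section $E$ is either a normed space of dimension $k\ge2$, in which case $\lambda(E)=\sqrt{\log k}$, or $L^q$ with $2\le q<\infty$, in which case $\lambda(E)=q$.

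**Theorem 1.** *Let $2<p\le\infty$ and $n\ge2$. Every map into $E$ from the $n$-clouds in $\{1,\dots,n^2\}^2$, equipped with $W_p$, has distortion at least*
$$\frac{c\,n^{1/2-1/p}}{\lambda(E)\log^{5/2}n}.$$
*The same bound therefore holds for clouds in $\mathbb R^d$, $d\ge2$, and for diagrams with $n$ points.*

### 3.1 Motivation & definition

Picture two reservoirs joined by $m$ separate lanes, each carrying one point. When a point reaches the end of its lane it joins the second reservoir, and a fresh point leaves the first. A full turn of any lane has the same effect: one point is transferred. A feature that detects this transfer must react to all $m$ lanes, and hence to a random motion of all lanes of size only $m^{-1/2}$.

Let $m\ge4$ be a power of $4$. A *block* is an interval $\{a4^j+1,\dots,(a+1)4^j\}\subset\{1,\dots,m\}$. For $x\in\mathbb R^m$ set
$$S(x)=\sum_ix_i,\qquad\|x\|_*=\max_{I\text{ block}}|I|^{-1/2}\Big|\sum_{i\in I}x_i\Big|.$$
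Let $\Lambda=\{v\in\mathbb Z^m:S(v)\in m\mathbb Z\}$, and equip $\mathbb T=\mathbb R^m/\Lambda$ with its uniform probability measure.

### 3.2 An inequality on the torus

**Lemma 1.** *Let $f:\mathbb R^m\to E$ be measurable, $\Lambda$-periodic and bounded by $\sqrt m$. Suppose that $\|f(x)-f(y)\|\le\|x-y\|_*+m^{-1/2}$ for all $x,y$. Then*
$$\int_{\mathbb T}\|f(x+e_1)-f(x)\|\,dx\le\frac{C\lambda(E)\log^2m}{\sqrt m}.$$

*Proof.* Set $(r,\ell)=(2,\log(km))$ in the finite-dimensional case, and $(r,\ell)=(q,q\log m)$ for $L^q$. Norms of functions are taken in $L^r(\mathbb T;E)$.

Let $\tau$ be the translation by $e_1$, and let $P_tf(x)=\mathbb Ef(x+\sqrt t\,\xi)$ with $\xi$ a standard Gaussian vector. Since $\|\xi\|_*$ is the largest absolute value of at most $2m$ standard Gaussian variables,
$$\|f-P_tf\|\le C\sqrt{t\log m}+m^{-1/2}.\tag{2}$$

The characters of $\mathbb T$ are $e^{2\pi i\langle y,x\rangle}$, with $y\in\mathbb Z^m+\theta(1,\dots,1)$ and $\theta\in\frac1m\mathbb Z\cap(-\frac12,\frac12]$. On such a character, $\tau$ acts by $e^{2\pi i\theta}$ and $P_t$ acts by $e^{-2\pi^2t|y|^2}$. Moreover $|y|^2\ge m\theta^2$.

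Fix a real even Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For $K\ge1$ let
$$Q_K=\sum_{j\in\mathbb Z}K^{-1}\varphi(j/K)\,\tau^j.$$
By Poisson summation, $Q_K$ has multiplier $\hat\varphi(K\theta)$. Summing the absolute values of the coefficients gives $\|Q_K\|\le C$ and $\|(\tau-1)Q_K\|\le C/K$, for any target space and any Lebesgue exponent.

Take $t=K^2\ell/m$. The multiplier of $1-Q_K$ vanishes unless $|\theta|>1/(4K)$, so $(1-Q_K)P_t$ has norm at most $e^{-\ell}$ on scalar $L^2$. Its norm on $L^r(\mathbb T;E)$ is then at most $C/m$:

- If $\dim E=k$, John's theorem bounds it by $\sqrt k\,e^{-\ell}$.
- If $E=L^q$, Fubini's theorem and Riesz–Thorin interpolation with $L^\infty$ bound it by $Ce^{-2\ell/q}$.

Writing $f=(f-P_tf)+P_tf$ and using (2), we obtain
$$\|(1-Q_K)f\|\le CK\sqrt{\ell\log m/m}.$$

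Finally, $Q_KQ_{2K}=Q_{2K}$ and $(\tau-1)Q_m=0$. Hence
$$\tau-1=(\tau-1)(1-Q_1)+\sum_{K=1,2,4,\dots,m/2}(\tau-1)Q_K(1-Q_{2K}).$$
Applied to $f$, each of these $O(\log m)$ terms has norm at most $C\sqrt{\ell\log m/m}$. Since $\sqrt\ell\le C\lambda(E)\sqrt{\log m}$, the lemma follows. ∎

### 3.3 Realizing the torus in the plane

To obtain the right exponent, the lanes must be connected to the reservoirs with few additional points.

**Proposition 1.** *If $n\ge Cm\log m$, there is a map $X$ from the slab $\{|S|\le m\}$ to the $n$-clouds in a square of side $6\sqrt m$ such that:*

1. *$X(x+v)=X(x)$ for all $v\in\mathbb Z^m$ with $S(v)=0$;*
2. *$W_\infty(X(x),X(y))\le C\|x-y\|_*$;*
3. *$W_\infty(X(x),X(x+e_1))\ge1$ whenever both clouds are defined.*

*Proof.* **The network.** A cell of level $j$ is a square $[-s_j,s_j]^2$ with a red terminal at $(-s_j,0)$ and a blue terminal at $(s_j,0)$. At level $0$ we take $s_0=1$, and the cell contains one *lane*, the segment directed from red to blue.

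Given level $j$, write $s=s_j$ and set $s_{j+1}=2s+2$. Place four cells of level $j$ at the centers $(\pm(s+1),\pm(s+1))$. Reflect the two on the right, so that all four blue terminals face the vertical axis. For each of the four cells add two directed paths:

- A blue path runs horizontally from its blue terminal to the axis, and then up to the new blue terminal $(0,s_{j+1})$.
- A red path starts from the new red terminal $(0,-s_{j+1})$ and follows the bottom side and the nearer vertical side of the large square. It reaches the red terminal of the cell by a horizontal segment of length $1$.

A quarter turn gives the cell of level $j+1$. We stop when there are $m$ lanes, and number them so that cells correspond to blocks. Since $s_j=3\cdot2^j-2$, the two paths serving a block $I$ have length at most $C|I|^{1/2}$.

Now choose one point on each lane and give it the color of a nearest terminal. Among these points, the terminals and the colored paths, *any red point and any blue point are at distance at least $1$*. This follows by induction on the level. The four subcells are at mutual distance at least $2$, and so are the new red and new blue paths. A new path stays at distance at least $1$ from each subcell, except along the unit segment attached to a terminal of that subcell. This segment is an outward normal, so it is no closer to any point of the subcell than the terminal is, and it has the color of the terminal.

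**The clouds.** Give lane $i$ the flow $y=x_i$ and the load $N=1$. Give each path serving a block $I$ the flow $y=\sum_{i\in I}x_i$ and the load $N=|I|$. Flow is conserved at every terminal except the two outermost ones.

Parametrize each lane and path by $[0,1]$ at constant speed, and put points at the parameters
$$\frac{a+y-\lfloor y\rfloor}{N},\qquad a=0,\dots,N-1.$$
At each terminal put a stock of
$$b+\sum_{\text{incoming}}\lfloor y\rfloor-\sum_{\text{outgoing}}\lfloor y\rfloor$$
points, where $b=m+4$ at the two outermost terminals and $b=4$ elsewhere. By conservation, the stocks are nonnegative on the slab. The total number of points does not depend on $x$. It is $O(m\log m)$, because the paths of each level carry $2m$ points. We enlarge one stock by a constant to reach exactly $n$ points.

**The three properties.** Adding an integer vector $v$ to $x$ leaves all moving points and all inner stocks unchanged. It transfers $S(v)$ points from the outer red stock to the outer blue one. This proves 1. It also proves 3, since any matching between $X(x)$ and $X(x+e_1)$ must pair a red point with a blue one.

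When a flow crosses an integer upward, the last point of its path joins the stock at the head, and a point leaves the stock at the tail. Hence $X$ is continuous. Along a segment with velocity $\xi$, and between crossings, the points serving a block $I$ move at speed at most
$$C|I|^{1/2}\,\frac{|\sum_{i\in I}\xi_i|}{|I|}\le C\|\xi\|_*.$$
The same bound holds on the lanes, which proves 2. ∎

We can now prove Theorem 1.

*Proof of Theorem 1.* By (1), it suffices to treat $p=\infty$, and we may assume that $n$ is large. Apply Proposition 1 with $m$ of order $n/\log n$. Round every point to the grid of mesh $1/n$, and call the resulting cloud $\tilde X(x)$. After a dilation and a translation, these clouds lie in $\{1,\dots,n^2\}^2$.

Suppose that $W_\infty/\mathsf D\le\|F(\cdot)-F(\cdot)\|\le W_\infty$ on the rounded clouds, and that $F(\tilde X(0))=0$. Then $\|F\|\le C\sqrt m$. Define
$$f(x)=\cos\big(\pi S(x)/m\big)\,F(\tilde X(x)),\qquad|S(x)|\le m/2.$$
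This function vanishes on the boundary of its slab. By property 1, it extends to a $\Lambda$-periodic function.

The cosine factor is $\pi m^{-1/2}$-Lipschitz for $\|\cdot\|_*$. With property 2, this gives $\|f(x)-f(y)\|\le C\|x-y\|_*+C/n$ when $x,y$ lie in the same translate of the slab. Otherwise the segment $[x,y]$ meets a zero of the cosine, and $\|f(x)\|+\|f(y)\|\le C\|x-y\|_*$. So Lemma 1 applies to $f/C$.

On the half of $\mathbb T$ where $|S|\le m/4$, property 3 gives $\|f(x+e_1)-f(x)\|\ge c/\mathsf D-C/\sqrt m$. Therefore $1/\mathsf D\le C\lambda(E)\log^2m/\sqrt m$. ∎

## 4 Optimality of the exponent

**Theorem 2.** *Let $2\le p\le\infty$ and $n\ge3$. The $n$-clouds in any Hilbert space, and the diagrams with at most $n$ points, embed from $W_p$ into a Hilbert space with distortion at most $n^{1/2-1/p}\exp(C\sqrt{\log n\log\log n})$.*

**Corollary 1.** *Fix $2<p\le\infty$. The least distortion of $W_p$ is $n^{1/2-1/p+o(1)}$ in both of the following settings:*

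1. *clouds in $\mathbb R^d$ with $d\ge2$, or diagrams with at most $n$ points, mapped into $L^q$ for a fixed $2\le q<\infty$;*
2. *clouds in $\{1,\dots,n^2\}^2$, mapped into the best normed space of dimension $k$, where $Cn\log n\le k\le\exp(n^{o(1)})$.*

*Proof.* Theorem 1 gives the lower bounds. The upper bounds follow from Theorem 2. In the first setting, $L^2$ embeds isometrically in $L^q$. In the second, apply the Johnson–Lindenstrauss lemma to the at most $n^{4n}$ clouds. ∎

By (1), Theorem 2 only needs a proof for $p=2$. The appendices reduce it to the following statement.

**Proposition 2.** *Let $N$ be large and $n\le N$. Let $(U,\rho)$ be a metric space with $|U|\le\exp(\log^3N)$ and nonzero distances in $[1,N]$. Then the $n$-clouds in $U$ embed from $W_2$ into a Hilbert space with distortion $\exp(C\sqrt{\log N\log\log N})$.*

To each cloud $X$ we attach a decreasing sequence of metrics that depends stably on $X$. Routing $X-Y$ in these metrics produces flows whose size determines $W_2(X,Y)$. We then realize these flows as imaginary parts of CND kernels. The notation of Section 3 is no longer in force.

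### 4.1 Blurring and routing

Set
$$D=\exp\sqrt{\log N\log\log N},\qquad J=\lceil4\log N/\log D\rceil,\qquad L=\log^4N.$$
We write $a\lesssim b$ for $a\le(\log N)^Cb$. Note that $D$ exceeds every fixed power of $\log N$, and that $(\log N)^J\le D^5$. A quantity is *negligible* if it is $O(N^{-10})$. For instance, $N^C|U|^Ce^{-L/2}$ is negligible.

For nonnegative vectors let $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$. This quantity is subadditive under sums and decreases under marginals. On probability vectors it is subadditive under products and is at most $\mathrm{KL}(\mu\|\mu')$. For scalars $w,w'\ge0$,
$$H^2(w\mu,w'\mu')\le2\|\mu'\|_1(\sqrt w-\sqrt{w'})^2+2wH^2(\mu,\mu').\tag{3}$$

For a nonnegative vector $w$ and a complex vector $t$, let
$$\operatorname{hub}(w,t)=\sum_e\frac{|t_e|^2}{w_e+|t_e|}.$$
This Huber-type cost is convex and homogeneous in $(w,t)$, hence jointly subadditive. One checks coordinatewise, with Cauchy–Schwarz for the last inequality, that $\operatorname{hub}(\mu,\mu-\mu')\le4H^2(\mu,\mu')$ and
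$$\operatorname{hub}(w,t)\le\operatorname{hub}(w+w',t)+\|w'\|_1,\qquad\|t\|_1\le\operatorname{hub}(w,t)+\sqrt{\|w\|_1\operatorname{hub}(w,t)}.\tag{4}$$

**Blurring.** Let $\varphi(t)=(e^{-L(t-1)_+}-e^{-L})_+$, and let $\beta(x,s)$ be the probability vector on $U$ proportional to $\varphi(\rho(x,\cdot)/s)^2$. It is supported within distance $2s$ of $x$. It equals $\delta_x$ if $s\le\frac12$ and is uniform if $s\ge N$. With $\delta=\rho(x,y)+|s-s'|$,
$$H(\beta(x,s),\beta(y,s'))\lesssim\frac{\delta}{s+\delta}.\tag{5}$$
This is trivial unless $\delta\le s/L$. In that case the two arguments of $\varphi$ differ by $O(\delta/s)$ wherever one of them is below $2$. Since $\log(\varphi+e^{-L})$ is $L$-Lipschitz and $e^{-L}\sqrt{|U|}\le1$, the two vectors of values of $\varphi$ have relative $\ell_2$ distance $O(L\delta/s)$.

**Routing.** Let $\mathcal S$ be the set of powers of two in $[N^{-50},N^{50}]$. An *edge* is a triple $e=(u,v,h)\in U^2\times\mathcal S$. A vector $t$ indexed by edges has divergence $\partial t=\sum_et_e(\delta_u-\delta_v)/h$.

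Let $\sigma$ be a metric on $U$ with nonzero values in $[1,N^3]$. The *stretch* of $e$ is $\sigma(u,v)/h$. The edge is *long* if its stretch exceeds $L$, and *short* otherwise. For $l\in\mathcal S\cup2\mathcal S$, let $\chi_l(x)$ be the probability vector proportional to $e^{-\sigma(x,\cdot)/l}$. Then
$$\chi_l(x,a)\le e^{-\sigma(x,a)/l},\qquad\chi_l(x,a)\le e^{2\sigma(x,y)/l}\chi_l(y,a).\tag{6}$$
For $b\in\mathbb R^U$ define
$$\pi_h(x)=\chi_h(x)\otimes\chi_{2h}(x),\qquad(\Pi b)_{(u,v,h)}=\sum_xb(x)\pi_h(x)(u,v),\qquad(Rb)_{(u,v,h)}=h\,(\Pi b)_{(u,v,h)}.$$
The following facts are consequences of (6). For the third, note that the sum over scales telescopes.

- **(R1)** $\|R(\delta_x-\delta_y)\|_1\lesssim\sigma(x,y)$.
- **(R2)** $\pi_h(x)(u,v)\le e^{-L/2}$ if $(u,v,h)$ is long.
- **(R3)** $\|\partial Rb-b\|_1\le N^{-40}$ if $\sum b=0$ and $\|b\|_1\le2N$.

**Rerouting an edge.** For $e=(u,v,h)$ and $a\in U$, set
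$$\xi_e(a)=\frac{\sigma(u,v)+\sigma(v,a)-\sigma(u,a)}{2Lh}\ge0,\qquad\bar\xi_e=\min(\xi_e,1).$$
We define nonnegative vectors $\Theta_e^\pm$, indexed by edges, one scale $l\in\mathcal S$ at a time. If $l\le2Lh$, their components are $(l/h)\pi_l(u)$ and $(l/h)\pi_l(v)$ respectively. Otherwise let $\epsilon=2Lh/l$ and
$$y(a,a')=\frac{1-e^{-\epsilon(\bar\xi_e(a)+\bar\xi_e(a')/2)}}{\epsilon},\qquad\bar y=\mathbb E_{\pi_l(u)}y,\qquad\phi=\frac{y-\bar y}{1-\epsilon\bar y}.$$
Here $0\le y\le\frac32$ and $1-\epsilon\bar y\ge e^{-3/2}$, so $|\phi|\le7$. The components are then $L(8\pm\phi)\pi_l(u)$.

If $e$ is short, then $\bar\xi_e=\xi_e$, and $\pi_l(v)$ is proportional to $(1-\epsilon y)\pi_l(u)$. Therefore
$$\|\Theta_e^\pm\|_1\lesssim1\ \text{ for all }e,\qquad\Theta_e^+-\Theta_e^-=R(\delta_u-\delta_v)/h\ \text{ for short }e.\tag{7}$$

### 4.2 Metrics adapted to a cloud

Let $\mathcal R$ be the set of powers of two in $[\frac18,2N]$. For $\gamma:U\times\mathcal R\to\mathbb R$ and a cloud $X$, set
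$$g_\gamma(x)=\sum_{r\in\mathcal R}r\,\langle\gamma(\cdot,r),\beta(x,r)\rangle,\qquad\eta(\cdot,r)=r^2\sum_{x\in X}\beta(x,r),\qquad\|\gamma\|_X^2=\sum\eta\gamma^2.$$
By Cauchy–Schwarz, $\sum_{x\in X}g_\gamma(x)^2\lesssim\|\gamma\|_X^2$. By (5), $g_\gamma$ has Lipschitz constant $\lesssim1$ when $|\gamma|\le1$.

**Definition 1.** A *hierarchy* is a family $z=(\gamma_j,\sigma_j)_{1\le j\le J}$, where $\sigma_1\ge\dots\ge\sigma_J$ are metrics on $U$ and, with $\gamma_0\equiv1$ and $g_j=g_{\gamma_j}$,
$$\gamma_{j-1}/D\le\gamma_j\le\gamma_{j-1},\qquad1\le\sigma_j(x,y)\le\rho(x,y)\big(g_j(x)+\rho(x,y)\big)\quad(x\ne y).$$

Hierarchies form a nonempty compact convex set that does not depend on $X$. They satisfy $N^{-4}\le g_j\le4N$ and $g_0\ge N$. We write $R_j,\Pi_j,\Theta^\pm_{j,e}$ for the objects built from $\sigma_j$.

Let $\alpha_h(t)=\cos^2(\frac\pi2\log_2(t/h))$ if $t/2<h<2t$, and $\alpha_h(t)=0$ otherwise. These numbers sum to $1$ over the powers of two $h$. With $\beta_j(x)=\beta(x,g_j(x))$, define
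$$X_j=\sum_{x\in X}\beta_j(x),\qquad\mu_j=\sum_{x\in X}g_j(x)^2\beta_j(x),\qquad w_j=\Pi_j\mu_j\quad(w_0=0),$$
$$M_j(\cdot,\cdot,h)=\sum_{x\in X}h\,\alpha_h\big(g_{j-1}(x)^2\big)\,\beta_j(x)\otimes\beta_{j-1}(x),\qquad\omega_j=M_j+w_{j-1}/D.$$
Let $\nu_j$ be the sum of the two marginals of $\omega_j$ on $U$. Then $X_0$ does not depend on $X$, and
$$\partial M_j=X_j-X_{j-1},\qquad2\nu_j\ge\mu_{j-1}+\mu_j,\qquad\|\omega_j\|_1\lesssim\|\gamma_{j-1}\|_X^2.$$

For $u\in U$ and an edge $e=(u,v,h)$, consider the log-partition functions
$$V_{u,l}(\sigma)=1+\log\sum_ae^{-\sigma(u,a)/l},\qquad G_{e,l}(\sigma)=1+\log\sum_a\sum_{\iota\in\{0,1\}}e^{-\sigma(u,a)/l-\iota\xi_e(a)}.$$
They are convex in $\sigma$ and take values in $[1,L]$. With the weights computed from $(X,z)$, define the convex function
$$\Phi_{X,z}(z^\circ)=\sum_{j=1}^J\Big(D^3\|\gamma^\circ_j\|_X^2+\sum_{u,l}\nu_j(u)V_{u,l}(\sigma_j^\circ)^2+\frac1D\sum_{e,l}\omega_j(e)G_{e,l}(\sigma_j^\circ)^2\Big).$$
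It is jointly continuous in $(z,z^\circ)$. By Kakutani's fixed point theorem, some hierarchy $z$ minimizes $\Phi_{X,z}$. We fix one such $z$ for every cloud $X$.

**Lemma 2.** *One has $X_J=X$ and $\|\mu_J\|_1\le1$.*

*Proof.* Keep $z$ up to level $j$. At each level $i>j$, use $\gamma_i^\circ=D^{j-i}\gamma_j$ and the discrete metric. Comparing $z$ with this hierarchy gives $D^3\|\gamma_{j+1}\|_X^2\lesssim D\|\gamma_j\|_X^2$, so $\|\gamma_{j+1}\|^2_X\le\|\gamma_j\|^2_X/D$. Since $\|\gamma_0\|_X^2\le CN^3$, we get $\sum_{x\in X}g_J(x)^2\le\frac14$. ∎

### 4.3 Stability

From now on, fix $X\ne Y$ and an optimal matching $(x_i,y_i)$. Write $W=W_2(X,Y)\ge1$, and mark the objects attached to $Y$ with a prime. Set
$$\varepsilon_i=\rho(x_i,y_i)+\sum_j\big(|g_j-g_j'|(x_i)+|g_j-g'_j|(y_i)\big),$$
$$Z=\sum_j\Big(H^2(M_j,M'_j)+H^2(w_j,w'_j)+H^2(\omega_j,\omega'_j)+\sum_{e,\pm}H^2\big(\omega_j(e)\Theta^\pm_{j,e},\,\omega'_j(e)(\Theta^{\pm}_{j,e})'\big)\Big).$$
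As a function of $(X,Y)$, the quantity $Z$ is a real CND kernel.

**Lemma 3.** *One has $\sum_i\varepsilon_i^2\lesssim W^2$ and $Z\lesssim D^4W^2$.*

*Proof.* Adding the two optimality conditions gives
$$\big(\nabla\Phi_{X,z}(z)-\nabla\Phi_{Y,z'}(z')\big)\cdot(z-z')\le0.$$
A log-partition function $V$ with Gibbs distribution $P$ satisfies $\nabla V(\sigma)\cdot(\sigma-\sigma')=\mathrm{KL}(P\|P')+V-V'$. So a term $wV^2$ contributes twice
$$wV\,\mathrm{KL}(P\|P')+w'V'\,\mathrm{KL}(P'\|P)+(wV-w'V')(V-V').$$
We also have the identity
$$(wV-w'V')(V-V')=(\sqrt wV-\sqrt{w'}V')^2-VV'(\sqrt w-\sqrt{w'})^2.$$
By the same identity, a term $\eta\gamma^2$ contributes at least $c(\eta+\eta')(\gamma-\gamma')^2-C(\sqrt\eta-\sqrt{\eta'})^2$.

Let $\Xi=\sum_j(\|\gamma_j-\gamma'_j\|_X^2+\|\gamma_j-\gamma_j'\|_Y^2)$. Let $\mathcal V$ be the sum of the divergences $\mathrm{KL}(P\|P')$ of the terms $V_{u,l}$, with weights $\nu_j(u)$. Let $\mathcal G$ be the corresponding sum for the terms $G_{e,l}$, with weights $\omega_j(e)$. Since $H^2(\eta,\eta')\lesssim W^2$ by (5), we have shown that
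$$D^3\Xi+\mathcal V+\mathcal G/D\lesssim D^3W^2+\sum_jH^2(\omega_j,\omega'_j).\tag{8}$$

Next, $\sum\varepsilon_i^2\lesssim W^2+\Xi$ and $|g_j(x_i)-g'_j(y_i)|\lesssim\varepsilon_i$. The vector $(\sqrt{h\alpha_h(s^2)})_h$ is $C$-Lipschitz in $s$ and has norm at most $2s$. Using (3), (5) and $g_j\ge g_{j-1}/D$, we obtain
$$H^2(\mu_j,\mu_j')\lesssim\sum\varepsilon_i^2,\qquad H^2(M_j,M'_j)\lesssim D^2\sum\varepsilon_i^2,\qquad H^2(w_j,w'_j)\lesssim H^2(\mu_j,\mu'_j)+\mathcal V.$$
The right side of (8) is thus $\lesssim D^3W^2+D^2\Xi+\mathcal V/D$. The last two terms are absorbed on the left, which gives
$$\Xi\lesssim W^2,\qquad\mathcal V\lesssim D^3W^2,\qquad\mathcal G\lesssim D^4W^2.$$

It remains to treat $\Theta^\pm$. Under the Gibbs distribution of $G_{e,l}$, the law of $a$ is at least $\chi_l(u)/2$. Given $a$, the bit $\iota$ has mean $1/(1+e^{\xi_e(a)})$, and $\bar\xi_e(a)$ is a Lipschitz function of this mean. The chain rule and Pinsker's inequality give
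$$\mathbb E_{\chi_l(u)}|\bar\xi_e-\bar\xi'_e|^2\le C\,\mathrm{KL}(P\|P').$$
Moreover, $y$ is $C$-Lipschitz in the values of $\bar\xi_e$, and $\sqrt{8\pm\phi}$ is $C$-Lipschitz in $(y,\bar y)$. Also $|\bar y-\bar y'|\le\mathbb E_{\pi_l(u)}|y-y'|+CH(\pi_l(u),\pi'_l(u))$. It follows that
$$\sum_e\omega_j(e)H^2\big(\Theta_{j,e}^\pm,(\Theta_{j,e}^\pm)'\big)\lesssim\mathcal V+\mathcal G,$$
and (3) concludes the proof. ∎

### 4.4 The routed difference determines the distance

Set
$$b_j=X_j-Y_j,\qquad t_j=R_jb_j,\qquad s_j=M_j-M'_j,\qquad T=\sum_{j=1}^J\operatorname{hub}(w_j,t_j),$$
with $t_0=0$. Thus $b_0=0$, $b_J=X-Y$ and $\partial s_j=b_j-b_{j-1}$.

**Lemma 4.** *One has $T\lesssim W^2$.*

*Proof.* Fix $j$ and a matched pair $(x,y)=(x_i,y_i)$. Write $s=g_j(x)$, $\beta=\beta_j(x)$, $\beta'=\beta'_j(y)$, and $\delta=\rho(x,y)+|s-g'_j(y)|\lesssim\varepsilon_i$. Both blurs are supported within $\sigma_j$-distance $\ell=6(s+\delta)^2$ of $x$. Let $t=R_j(\beta-\beta')$ and $\bar w=\ell\,\Pi_j(\beta+\beta')$.

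At a scale $h\le\ell$, Cauchy–Schwarz gives $\sum t_e^2/\bar w_e\le2\ell H^2(\beta,\beta')$. At a scale $h>\ell$, (6) gives $|t|\le C\ell\|\beta-\beta'\|_1\pi_h(x)$ and $\bar w\ge c\ell\pi_h(x)$, hence the same bound up to a constant. By (5), $\operatorname{hub}(\bar w,t)\lesssim\delta^2$.

Since $\beta'\le2\beta+2(\sqrt\beta-\sqrt{\beta'})^2$, the vector $\bar w$ is at most $Cs^2\Pi_j\beta$ plus a vector of mass $\lesssim\delta^2$. By (4), $\operatorname{hub}(s^2\Pi_j\beta,t)\lesssim\varepsilon_i^2$. We sum over $i$ by subadditivity and apply Lemma 3. ∎

For the converse we need a dual potential. Define the 1-Lipschitz function
$$g^*(u)=\min_i\max\big(\rho(u,x_i),\rho(u,y_i)\big).$$
At $x_i$ and at $y_i$, it is at most $\rho(x_i,y_i)$.

**Lemma 5.** *There is a function $\psi:U\to\mathbb R$ with $\langle\psi,X-Y\rangle\ge cW^2$ and*
$$\sigma^*(u,v):=|\psi(u)-\psi(v)|\le\tfrac1{12}\rho(u,v)\big(g^*(u)+\rho(u,v)\big).$$

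*Proof.* Let $\hat\sigma$ be the shortest-path metric for the step costs $\rho(u,v)(\min(g^*(u),g^*(v))+\rho(u,v))$. Such a step costs at least $\rho(u,v)\max(g^*(u),\rho(u,v))$. Take optimal dual variables, so that $A_i-B_k\le\rho(x_i,y_k)^2$ with equality for $i=k$. We claim that $A_i-B_k\le C\hat\sigma(x_i,y_k)$. Every matching then has $\hat\sigma$-cost at least $cW^2$, and Kantorovich–Rubinstein duality provides $\psi$.

On a shortest path from $u_0=x_i$ to $y_k$, let $u_{t+1}$ be the first later vertex at distance at least $g^*(u_t)/2$ from $u_t$, or $y_k$ if there is none. Put $r_t=\rho(u_t,u_{t+1})$. This piece of the path costs at least $r_tg^*(u_t)/2$. If $r_t>g^*(u_t)$, its last step alone costs at least $r_t^2/4$. Hence $\sum r_t^2\le4\hat\sigma(x_i,y_k)$.

Each intermediate vertex $u_t$ satisfies $g^*(u_t)\le3r_{t-1}$, so some matched pair $(x_{i_t},y_{i_t})$ lies within $3r_{t-1}$ of it. Since $A_{i_t}\ge B_{i_t}$,
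$$A_i-B_k\le(A_i-B_{i_1})+(A_{i_1}-B_{i_2})+\dots+(A_{i_{\rm last}}-B_k)\le C\sum r_t^2.\qquad∎$$

**Lemma 6.** *For each $1\le j\le J$ there is a set $U_j\subset U$, with $\nu_j(U\setminus U_j)\lesssim D^3W^2$, on which $\psi$ is $10L$-Lipschitz for $\sigma_j$.*

*Proof.* Let $\gamma^*(u,r)=\mathbf 1[g^*(u)\ge4r]$. On the support of $\beta(x,r)$, it equals $1$ if $r\le g^*(x)/6$ and $0$ if $r>g^*(x)/2$. Since $g^*$ takes values in $\{0\}\cup[1,N]$, we get $g_{\gamma^*}\ge g^*/12$ and $\|\gamma^*\|_X^2\le W^2$. For $\theta\in[0,1]$, the family
$$\big(\max(\gamma_j,\gamma^*),\ \max(\sigma_j,\theta\sigma^*)\big)_j$$
is therefore a hierarchy, and the derivative of $\Phi_{X,z}$ at $z$ in its direction is nonnegative.

Write $\dot\sigma_j=(\theta\sigma^*-\sigma_j)_+$ and, with $\chi_l$ built from $\sigma_j$,
$$\mathcal B(\theta)=\sum_{j,u,l,a}\nu_j(u)\chi_l(u,a)\,\mathbf 1[\theta\sigma^*(u,a)>\sigma_j(u,a)].$$
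We bound the three kinds of terms.

- The derivative of $\|\gamma_j\|_X^2$ is at most $\|\gamma^*\|_X^2$.
- The derivative of $V_{u,l}$ is $-\sum_a\chi_l(u,a)\dot\sigma_j(u,a)/l$.
- The increment of $\xi_e(a)$ is at least $-\xi_e(a)$, and it is nonnegative when $\dot\sigma_j(u,a)=0$. As $\xi e^{-\xi}\le1$, the derivative of $G_{e,l}$ is at most $\sum_a\chi_l(u,a)\mathbf 1[\dot\sigma_j(u,a)>0]$.

Consequently
$$\sum_{j,u,l,a}\nu_j(u)\chi_l(u,a)\,\dot\sigma_j(u,a)/l\lesssim D^3W^2+\mathcal B(\theta)/D.$$

Let $\tau=1/(2\lceil\log N\rceil)$. A pair counted in $\mathcal B(\theta-\tau)$ has $\dot\sigma_j\ge\tau\sigma_j$. Take $l_0\in\mathcal S$ with $l_0\le\sigma_j(u,a)<2l_0$. Partition functions increase with $l$, so $\chi_l(u,a)\le e^2\chi_{l_0}(u,a)$ for $l\ge l_0$. Thus $\sum_l\chi_l(u,a)\lesssim\sum_l\chi_l(u,a)\sigma_j(u,a)/l$, and
$$\mathcal B(\theta-\tau)\lesssim D^3W^2+\mathcal B(\theta)/D.$$
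Iterating from $\mathcal B(1)\lesssim N^3$ gives $\mathcal B(\frac12)\lesssim D^3W^2$.

Let $U_j$ be the set of points $u$ such that
$$\sum_{l,a}\chi_l(u,a)\mathbf 1[\sigma^*(u,a)>2\sigma_j(u,a)]\le\tfrac1{10}.$$
Markov's inequality bounds the mass of its complement. For distinct $u,v\in U_j$, take $l\in\mathcal S$ with $\sigma_j(u,v)\le l<2\sigma_j(u,v)$. By (6), and since $(1+e^2)/10<1$, some point $a$ with $\sigma_j(u,a)\le Ll$ satisfies $\sigma^*\le2\sigma_j$ on both $(u,a)$ and $(v,a)$. Hence $\sigma^*(u,v)\le10L\sigma_j(u,v)$. ∎

We also need an estimate on long edges. Let $\operatorname{st}(e)$ be the stretch of $e$ for the metric $\max(\sigma_j,\sigma^*)$. Consider the edges that $x_i$ contributes to $M_j$, or that $y_i$ contributes to $M'_j$, and let $s$ be $g_{j-1}(x_i)$ or $g'_{j-1}(y_i)$ accordingly. These edges have total weight at most $2s^2$, scale at least $s^2/2$, and endpoints within $2s$ of that point. By Definition 1 and Lemma 5, their stretch is at most $24+8\varepsilon_i/s$. It follows that
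$$\sum_{\operatorname{st}(e)>L}\operatorname{st}(e)^2(M_j+M'_j)(e)\le C\sum\varepsilon_i^2.$$
By Cauchy–Schwarz and Lemma 3,
$$\sum_{\operatorname{st}(e)>L}\operatorname{st}(e)\,|s_j(e)|\lesssim W\sqrt Z.\tag{9}$$

**Lemma 7.** *One has $W^2\lesssim D^3(T+Z)$.*

*Proof.* Extend $\psi|_{U_j}$ to a function $\psi_j$ on $U$ that is $10L$-Lipschitz for $\sigma_j$. Put $\psi_{J+1}=0$ and $U_{J+1}=\emptyset$. Summation by parts gives
$$\langle\psi,X-Y\rangle=\sum_{j=1}^J\langle\psi-\psi_j,\partial s_j\rangle+\sum_{j=1}^J\langle\psi_j-\psi_{j+1},b_j\rangle.$$

In the first sum, the coefficient of $s_j(e)$ is $\lesssim\operatorname{st}(e)$ in absolute value, and it vanishes if both endpoints lie in $U_j$. By (4), (9) and Lemma 6, this sum is $\lesssim Z+D^{3/2}W\sqrt Z$.

For the second sum, the function $f=\psi_j-\psi_{j+1}$ is $20L$-Lipschitz for $\sigma_j$ and vanishes on $A=U_j\cap U_{j+1}$. By Lemmas 2 and 6, $\mu_j(U\setminus A)\lesssim D^3W^2$. After subtracting a constant if $A$ is empty, we have $|f|\le N^4$. Let $f_h=\operatorname{sign}(f)(|f|-20L^2h)_+$. Telescoping over the scales shows that, up to a negligible error,
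$$\langle f,b_j\rangle=\sum_{e=(u,v,h)}t_j(e)\,\frac{f_h(u)-f_{2h}(v)}h.$$
Long edges are negligible by (R2), and the coefficient of a short edge is at most $80L^2$ in absolute value. A coefficient is nonzero only if $\sigma_j(u,A)>Lh$ or $\sigma_j(v,A)>2Lh$. By (6), such edges have $w_j$-weight $\lesssim\mu_j(U\setminus A)+N^{-10}$. So (4) bounds the second sum by $\lesssim T+D^{3/2}W\sqrt T+N^{-10}$. We conclude with Lemma 5. ∎

### 4.5 The kernel

The following operation multiplies a CND kernel, approximately, by a coefficient that depends on the cloud.

**Lemma 8.** *Let $K$ be CND, and let $w,\theta$ be nonnegative functions of the cloud. Then*
$$[K;w,\theta]=w\theta+w'\theta'-\frac{4ww'\sqrt{\theta\theta'}}{w+w'+K}$$
*is CND, the fraction being $0$ when $ww'=0$. With $\epsilon=|\sqrt w-\sqrt{w'}|$,*
$$\big|[K;w,\theta]-\theta K\big|\le C\theta\big(\operatorname{hub}(w,K)+\epsilon^2\big)+C\big(\sqrt{w\theta}-\sqrt{w'\theta'}\big)^2,\tag{10}$$
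$$\operatorname{Re}[K;w,1]\ge\frac{c\,w|K|^2}{(w+|K|)^2}\qquad(w>0).\tag{11}$$

*Proof.* The fraction equals
$$4\int_0^\infty\big(w\sqrt\theta\,e^{-sw}\big)\big(w'\sqrt{\theta'}\,e^{-sw'}\big)e^{-sK}\,ds,$$
which is positive semi-definite. So $[K;w,\theta]$, which vanishes on the diagonal, is CND.

The case $w=w'=0$ of (10) is immediate. Otherwise put $a=\sqrt{w\theta}$ and $\zeta=(\epsilon^2+K)/(w+w'+K)$, so that
$$[K;w,\theta]=(a-a')^2+2aa'\zeta.$$
We have $|w+w'+K|\ge(w+w'+|K|)/\sqrt2$ and $|w-w'|\le\epsilon\sqrt{2(w+w')}$. Hence both $w|\zeta|^2$ and
$$|2w\zeta-K|=\frac{|2w\epsilon^2+(w-w')K-K^2|}{|w+w'+K|}$$
are at most $C(\operatorname{hub}(w,K)+\epsilon^2)$. Together with $|2aa'\zeta-2a^2\zeta|\le(a-a')^2+\theta w|\zeta|^2$, this proves (10).

Since $|1-\zeta|\le1$, we have $2\operatorname{Re}\zeta\ge|\zeta|^2$. Thus
$$\operatorname{Re}[K;w,1]\ge\epsilon^2+\frac{\sqrt{ww'}\,|K|^2}{(w+w'+|K|)^2}.$$
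This gives (11) if $w/4\le w'\le4w$. Otherwise $\epsilon^2\ge w/4$, which also gives (11). ∎

We can now prove Proposition 2.

*Proof of Proposition 2.* We build vectors $K_j$ of CND kernels indexed by edges, starting from $K_0=0$. The kernel $is_j(e)=i(M_j(e)-M'_j(e))$ is CND, hence so is $\tilde K_e=K_{j-1}(e)+is_j(e)$. Define
$$K_j(f)=\sum_e\Big([\tilde K_e;\omega_j(e),\Theta^+_{j,e}(f)]+[\overline{\tilde K_e};\omega_j(e),\Theta^-_{j,e}(f)]\Big),\qquad\mathcal E_j=\|K_j-it_j\|_1.$$

**The error recursion.** By (7), (10) and subadditivity, $K_j$ differs from
$$i\sum_e(t_{j-1}+s_j)(e)\,(\Theta^+_{j,e}-\Theta^-_{j,e})$$
by $\lesssim\mathcal E_{j-1}+\operatorname{hub}(w_{j-1}/D,K_{j-1})+Z$ in $\ell_1$.

If all edges were short, this vector would equal $iR_j\partial(t_{j-1}+s_j)$. By (R1) and (R3), the latter is $it_j$ up to a negligible error. A long edge causes an error $\lesssim$ its stretch times the absolute value of its flow. For $t_{j-1}$ these errors are negligible by (R2), because $\sigma_j\le\sigma_{j-1}$. For $s_j$ they are bounded by (9). Hence
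$$\mathcal E_j\lesssim\mathcal E_{j-1}+\operatorname{hub}(w_{j-1}/D,K_{j-1})+Z+W\sqrt Z+N^{-10}.\tag{12}$$
The coefficient of $\mathcal E_{j-1}$ is only polylogarithmic, so iterating (12) over the $J$ levels costs a factor $D^C$.

Let $r$ range over the powers of two in $[e^{-L},e^L]$, and define the real CND kernel
$$\mathcal K=Z+\sum_{j,e,r}\operatorname{Re}[K_j(e);w_j(e)+r,1].$$

**Upper bound.** We have $\operatorname{hub}(w_j/D,K_j)\le DT+\mathcal E_j$. So (12) and Lemmas 3 and 4 give $\mathcal E_j\le D^CW^2$. Since $\|\operatorname{Re}K_j\|_1\le\mathcal E_j$, inequality (10) then gives $\mathcal K\le D^CW^2$.

**Lower bound.** The entries of $K_j$ are at most $N^C$ in modulus, and those below $e^{-L}$ have a negligible sum. For each of the others, apply (11) with $|K_j(e)|\le r<2|K_j(e)|$. This gives
$$\sum_j\operatorname{hub}(w_j,K_j)\le C\mathcal K+N^{-10}.$$
Inserting this in (12), and using $Z\le\mathcal K\le D^CW^2$, we get $\mathcal E_j\le D^C(W\sqrt{\mathcal K}+N^{-10})$. The same bound holds for $T+Z$, since $T\le\sum_j(\operatorname{hub}(w_j,K_j)+\mathcal E_j)$. Lemma 7 and $W\ge1$ now yield $W^2\le D^C\mathcal K$.

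By Schoenberg's theorem, $\sqrt{\mathcal K}$ is a Hilbertian distance, and it is within a factor $D^C$ of $W_2$. ∎

## 5 Conclusion

For $p>2$, the best distortion of $W_p$ in $L^q$ is $n^{1/2-1/p+o(1)}$. On a planar grid of polynomial size, the same holds for the best normed space of polynomial dimension. The isometry given by sorting on the line thus has no useful analogue in the plane. In the worst case, adapting or learning the feature norm gains only a factor $n^{o(1)}$ over a kernel method.

Several questions are left open. We do not determine the distortion of $W_p$ in $L^p$ for $1<p<2$. We do not know whether the factor $\sqrt{\log k}$ in Theorem 1 is sharp when $\log k$ is a power of $n$. It would also be valuable to attain the bound of Theorem 2 with an efficient algorithm.

## References

- Anderson, C. (2026). Bilipschitz polarization of orthogonal quotients. arXiv:2612.00493.
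- Andoni, A., Naor, A., Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51.
- Bate, D., Garcia Pulido, A. L. (2024). Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric. *Math. Ann.*
- Berg, C., Christensen, J. P. R., Ressel, P. (1984). *Harmonic Analysis on Semigroups.* Springer.
- Blum-Smith, B., Derksen, H., Mixon, D. G., Qaddura, Y., Vose, B. (2025). Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
- Bubenik, P. (2015). Statistical topological data analysis using persistence landscapes. *JMLR* 16.
- Bubenik, P. (2026). A Hilbert space embedding of persistence diagrams and barcodes. arXiv:2608.08858.
- Cahill, J., Iverson, J. W., Mixon, D. G. (2024). Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*
- Carrière, M., Bauer, U. (2019). On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. *SoCG.*
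- Carrière, M., Cuturi, M., Oudot, S. (2017). Sliced Wasserstein kernel for persistence diagrams. *ICML.*
- Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. *STOC.*
- Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D., Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
- Haeupler, B., Räcke, H., Ghaffari, M. (2022). Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. *STOC.*
- Indyk, P., Thaper, N. (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision.*
- Janthial, M., Lacombe, T. (2026). Revisiting the sliced Wasserstein kernel for persistence diagrams: a Figalli–Gigli approach. arXiv:2602.06539.
- Khot, S., Naor, A. (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334.
- Krauthgamer, R., Lee, J. R., Mendel, M., Naor, A. (2005). Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.* 15.
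- Lee, J. R., Naor, A. (2006). $L_p$ metrics on the Heisenberg group and the Goemans–Linial conjecture. *FOCS.*
- Matoušek, J. (1997). On embedding expanders into $\ell_p$ spaces. *Israel J. Math.* 102.
- Naor, A. (2017). A spectral gap precludes low-dimensional embeddings. *SoCG.*
- Ostrovsky, R., Rabani, Y. (2007). Low distortion embeddings for edit distance. *J. ACM* 54.
- Rozhoň, V., Grunau, C., Haeupler, B., Zuzic, G., Li, J. (2022). Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates. *STOC.*
- Wagner, A. (2021). Nonembeddability of persistence diagrams with $p>2$ Wasserstein metric. *Proc. Amer. Math. Soc.* 149.

## Appendix A From a finite ground space to a Hilbert space

We prove Theorem 2 for clouds and $p=2$. Hilbert distortion is determined by finite subsets (Cahill et al., 2024), so we fix a finite family of clouds. By adding common points far away, we may assume that $n$ is large. Write $\Gamma=\exp(C\sqrt{\log n\log\log n})$.

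**One scale.** For every $R>0$ and every Euclidean space, there is a $\Gamma$-Lipschitz Hilbert-valued map $F_R$ on $n$-clouds such that
$$\|F_R(X)-F_R(Y)\|\ge c\,W_2(X,Y)\quad\text{if }X,Y\subset B(0,2R)\text{ and }W_2(X,Y)\ge R/n.\tag{13}$$

To see this, rescale so that $R=n^3$, and let $k=\lceil C\log n\rceil$. Apply Proposition 2 to $U=\mathbb Z^k\cap B(0,n^4)$, normalizing the embedding to be noncontracting. Extend it from $U^n$ to $(\mathbb R^k)^n$ by Kirszbraun's theorem, and average over permutations. The resulting map $F$ is $\Gamma$-Lipschitz. By rounding to $U$, it satisfies $\|F(X)-F(Y)\|\ge W_2(X,Y)-n$ on clouds in $B(0,n^4/2)$.

Let $G$ be a Gaussian matrix with $k$ rows and entries of variance $1/k$. Take $F_R(X)=F(GX)$, viewed as a square-integrable random vector. This map is $\Gamma$-Lipschitz. With probability at least $\frac12$, the matrix $G$ preserves all distances in $X\cup Y\cup\{0\}$ within a factor $2$, which gives (13).

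**Gluing the scales.** Let $P\in[n^3,2n^3)$ be a power of two. For a point $x$ of a cloud $X$ and a power of two $r$, set
$$n_r(x)=\sum_{u\in X}\min\big(1,(2-|x-u|/r)_+\big),\qquad a_r(x)=\min\Big(1,\Big(10\,\frac{n_{Pr}(x)}{n_r(x)}-11\Big)_+\Big).$$
Let $\kappa$ be the 1-Lipschitz feature map of the kernel $e^{-|x-y|^2/2}$. For a power of two $R$, let $\Psi_RX$ be the cloud formed by the points
$$\big(r\,a_r(x)\,\kappa(x/r)\big)_{R/P\le r\le R},\qquad x\in X.$$
It lies in $B(0,2R)$. Our embedding is the direct sum of the maps $F_R\circ\Psi_R$ and of the sorted projections of $X$ on a standard Gaussian vector $\theta$. The last summand has squared distance
$$\mathrm{SW}^2(X,Y)=\mathbb E\,W_2^2(\theta\cdot X,\theta\cdot Y)\le W_2^2(X,Y).$$

**Upper bound.** Move the points $x_i$ with constant velocities $v_i$. Since $n_r(x_i)$ is nondecreasing in $r$ and lies in $[1,n]$, the ratio $n_{Pr}(x_i)/n_r(x_i)$ reaches $1.1$ for only $O(\log^2n)$ values of $r$.

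The derivative of $a_r(x_i)$ vanishes unless this ratio lies in $[1.1,1.2]$. In that case Cauchy–Schwarz gives
$$r^2\dot a_r(x_i)^2\le C\Big(|v_i|^2+\frac{\sum_j|v_j|^2}{n^4}+\sum_{j:\ r\le|x_i-x_j|\le2r}\frac{|v_j|^2}{n_{Pr}(x_i)}\Big).$$
In the last sum, $n_{Pr}(x_i)$ is at least the number of points within $|x_i-x_j|$ of $x_j$. Summing over $i$ and $r$, that term gives $|v_j|^2$ a total coefficient $O(\log n)$.

Each $r$ occurs for $O(\log n)$ values of $R$. Integrating along an optimal matching, we obtain
$$\sum_RW_2^2(\Psi_RX,\Psi_RY)\le C\log^3n\;W_2^2(X,Y).$$

**Lower bound.** Let $W=W_2(X,Y)$, and take a power of two $R\in[W,2W)$. If $W_2(\Psi_RX,\Psi_RY)\ge2^{-15}W$, then (13) suffices. We assume the contrary and show that $\mathrm{SW}^2\ge cW^2/\log n$.

Match $X$ to $Y$ according to an optimal matching of their images. For a point $u$, let $e(u)$ be the distance between its image and that of its partner. If $2e(u)<r$, $R/P\le r\le R$, and the partner of $u$ is at distance at least $r$, then $a_r(u)<1$. Indeed, otherwise the coordinate $r$ alone would give $e(u)\ge r/2$.

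Join the points of $X\cup Y$ that are at distance at most $R$. As $R\ge W$, each connected component contains equally many points of $X$ and $Y$. We can therefore rematch, inside the components, the points whose partner is farther than $R$. Every point keeps its value $e(u)$. The new matching has lengths at most $2nR$ and squared cost at least $W^2$.

The pairs $(x,y)$ of length at most $2^{13}\max(e(x),e(y),R/P)$ contribute less than $W^2/2$. So for some power of two $\ell$, at least $cW^2/(\ell^2\log n)$ of the other pairs have length in $[\ell,2\ell)$. Put $r=\min(2^{-10}\ell,R)$. Then $Pr\ge n^2\ell/2$, and $a_r(x),a_r(y)<1$ for each of these pairs.

Call $X\cap B(x,2r)$ and $Y\cap B(y,2r)$ the *cores* of such a pair, and let $M,M'$ be their sizes. Then
$$|X\cap B(x,Pr)|\le1.2M,\qquad|Y\cap B(y,Pr)|\le1.2M'.$$
Select a maximal family of these pairs whose points $x$ are more than $10\ell$ apart. Their cores are disjoint, and $\sum M\ge cW^2/(\ell^2\log n)$.

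For each selected pair, the following events hold together with probability at least $\frac14$:

- $|\theta\cdot(x-y)|\ge\ell$. This has probability above $0.3$.
- At least $90\%$ of each core projects within $\ell/10$ of the projection of its center. By Markov's inequality, this fails with probability below $0.01$.
- No point of $Y\setminus B(y,Pr)$ projects within $\ell$ of $\theta\cdot x$, and symmetrically for $X$. This fails with probability $O(1/n)$.

Suppose they hold and $M\ge M'$, the other case being symmetric. At least $0.9M$ core points of $X$ project within $\ell/10$ of $\theta\cdot x$, while at most $0.3M$ points of $Y$ project within $\ell/2$ of it. Any matching of the projections thus moves at least $0.6\max(M,M')$ core points by at least $0.4\ell$. Summing over the disjoint cores gives $\mathrm{SW}^2\ge cW^2/\log n$. ∎

## Appendix B From clouds to persistence diagrams

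Write a point of a diagram as $x=(m-s,m+s)$ with $s>0$, and define $\iota(x)\in L^2(\mathbb R)$ by
$$\iota(x)(t)=s^{-1/2}(s-|t-m|)_+.$$
These are the tent functions of Bubenik (2015). The inverse-persistence weight is the one that Janthial and Lacombe (2026) use when slicing along geodesics issued from the diagonal. We claim that, up to absolute constants,
$$\|\iota(x)-\iota(x')\|\asymp\min(|x-x'|,\ s+s').$$

We have $\|\iota(x)\|=\sqrt{2/3}\,s$, and the derivatives of $\iota$ in $m$ and $s$ have bounded $L^2$ norm. This gives the upper bound. For the lower bound, rescale so that $s=1\ge s'$. Comparing norms gives $|s-s'|\le C\|\iota(x)-\iota(x')\|$. Replacing $s'$ by $1$ moves $\iota(x')$ by at most $C|s-s'|$, and two unit tents are at distance at least $c\min(|m-m'|,1)$. The claim follows.

Send a diagram with at most $n$ points to its image under $\iota$, padded with copies of $0$ to form a $2n$-cloud. A partial matching of two diagrams gives a matching of the two clouds, in which the points sent to the diagonal are paired with $0$. Conversely, given a matching of the clouds, each pair of nonzero points is either kept or sent to the diagonal, whichever is cheaper. By the claim, $W_p$ changes by at most an absolute factor. Theorem 2 for diagrams therefore follows from the case of clouds. ∎
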